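\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Sharp recovery times for P2P file sharing with random sampling and non-altruistic peers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A P2P network whose peers leave as soon as they finish can fall into a
`one-club' state, in which $N$ peers all lack the same chunk. Local
sampling protocols are known to escape from such states. We determine how
fast this can be done in the model of O\u{g}uz, Anantharam and Norros.
If peers arrive at rate $\lambda$ and sample $d$ random peers at a time,
every protocol needs time $(1-o(1))\sqrt{N\ln(\lambda N)/(d\lambda)}$ to
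remove a fixed fraction of the club, even with unlimited memory and full
knowledge of the network. For $d\ge3$ the common chunk protocol meets this
bound from every initial state with at most $N$ peers. The two bounds agree
down to the Gumbel law of the fluctuations. These results hold as
$N\to\infty$ with $d$ fixed and $\lambda$ between a positive constant and
$N^{1-\delta}$, and the bound for arbitrary initial states assumes
$N^{o(1)}$ chunks. When $\lambda$ and the number of chunks are fixed, we
deduce that the protocol converges to equilibrium with a cutoff.
\end{abstract}

\section{Introduction}
Peer-to-peer (P2P) file sharing scales because those who download a file
also supply it. If peers leave the moment their download is complete, the
supply of a single chunk can fail. Nearly every peer then holds all the
other chunks, and these peers have nothing to offer one another. Hajek and
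Zhu \cite{hz} call this population the \emph{one-club}. They prove that,
under random contacts, every rule that always transfers a useful chunk is
unstable once peers arrive faster than the seed can serve them. A two-chunk
version of this phenomenon appears in \cite{nre}. A small amount of
altruism removes the instability \cite{zh}.

Stability can also be obtained without altruism, by declining some
downloads. O\u{g}uz, Anantharam and Norros \cite{oan} introduced the
\emph{common chunk protocol}, in which a peer looks at no more than three
random peers at a time, and proved it stable for every arrival rate and
every number of chunks. In \cite{oan2} they did the same for the rare chunk
rule of \cite{reittu}. Later proposals include group suppression \cite{bw},
mode suppression \cite{rps} and its probabilistic variant \cite{kms}. The
last two use global chunk counts, and come with bounds on the stationary
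sojourn time.

Stability guarantees that a one-club dissolves, but does not say when. The
question is usually examined by simulation: experiments in
\cite{oan,bw,rps} start the network with one chunk held only by the seed,
and watch it recover. The Lyapunov function of \cite{oan} bounds the mean
recovery time from $N$ peers by $O(N)$, for a fixed arrival rate and file.
We know of no earlier work that determines the order of the recovery time,
or bounds it from below for all protocols. It is natural to expect that
memory, or a tracker that reports which chunk is rare, would do much better
than a vote among three peers.

In this paper we show that they would not. Suppose that peers arrive at
rate $\lambda$ and sample $d$ peers at a time, where $d$ is fixed and
$\lambda_0\le\lambda\le N^{1-\delta}$ for constants $\lambda_0,\delta>0$.
Put $\ell=\ln(\lambda N)$ and
\begin{equation}\label{tN}
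t_N(y)=\sqrt{\frac{N}{d\lambda}\Bigl(\ell+\ln\frac{\ell}{d}+2y\Bigr)}.
\end{equation}
We prove that, from a one-club of $N$ peers, no protocol reduces the
population by a fraction $\theta$ by time $t_N(y)$ with probability more
than $\exp(-\theta e^{-y})+o(1)$. We also prove that for $d\ge3$ the common
chunk protocol does so with probability at least
$\exp(-\theta e^{-y})-o(1)$, from \emph{every} state with at most $N$
peers, provided that the file has $N^{o(1)}$ chunks. Thus, within the model
of \cite{oan}, its worst-case recovery time cannot be improved in the
leading constant, in the second-order term, or even in the limit law of the
fluctuations.

Following the missing chunk with a branching process is an idea from
\cite{hz}. Gumbel fluctuations caused by an initial branching phase are
familiar from epidemics \cite{barbour}. Here the branching rate grows with
time, because only peers who arrived after the club was formed can spread
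the missing chunk. The main new tool is the ratio of waiting newcomers to
club members, whose drift does not depend on how fast the chunk spreads.
For arbitrary initial states we add a Lyapunov argument, which builds on a
rate estimate from \cite{oan}.

Section \ref{model} describes the model, and section \ref{solution} the
protocol and two tools. Section \ref{lower} proves the lower bound and
section \ref{upper} the matching upper bound. Section \ref{performance}
treats convergence to equilibrium, and the other protocols simulated in
\cite{oan}.

\section{Problem definition}\label{model}
We use the model of \cite{oan}, with the sample size as a parameter. The
file has $k\ge2$ chunks, and we assume the following.
\begin{itemize}
\item One seed holds all the chunks and never leaves. The number of peers
present, including the seed, is $S$.
\item New peers arrive with no chunks at Poisson rate $\lambda$. The number
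of arrivals by time $t$ is $A(t)$.
\item Every peer other than the seed has a Poisson clock of rate 1. At each
tick it draws $d$ of the $S$ peers, uniformly and with replacement. It may
draw itself, and repeated draws count with multiplicity.
\item The peer may then download, instantaneously, at most one chunk that
occurs in its sample. It leaves exactly when it has all $k$ chunks.
\end{itemize}
A \emph{$d$-sample protocol} is any rule for choosing these downloads. It
may be randomized, and may depend on all parameters and on the entire past
of the whole network. It may ignore part of a sample, so protocols with
smaller samples are included.

A state lists the number of peers holding each set of chunks. Let
$\mathcal{X}_N$ be the set of states with at most $N$ peers besides the
seed. In the \emph{one-club of size $N$} there are exactly $N$ such peers,
and each has every chunk except chunk 1.

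Throughout, $\lambda_0>0$ and $\delta\in(0,1)$ are fixed, and $N\to\infty$
with
\begin{equation}\label{regime}
\lambda_0\le\lambda\le N^{1-\delta}.
\end{equation}
Sample sizes are fixed, while $\lambda$, $k$ and the protocol may vary with
$N$. Write
\[ n=N/\lambda,\qquad \ell=\ln(\lambda N),\qquad F=Nn^{-0.05}. \]
Then $N^\delta\le n\le N/\lambda_0$, and $\ell$ has the same order as
$\ln n$. We measure recovery by the times
\begin{align*}
\tau_\theta&=\inf\{t: S(t)\le(1-\theta)N\},\qquad 0<\theta<1,\\
\tau_1&=\inf\{t: S(t)\le F\}.
\end{align*}
We seek the largest probability with which a protocol can guarantee
$\tau_\theta\le t$ from every state in $\mathcal{X}_N$.

Constants in $O(\cdot)$ may depend on the sample sizes and on
$\theta,y,\lambda_0,\delta$, but not on $k$ or $\lambda$ unless these are
fixed. `With high probability' means with probability tending to 1.

\section{Solution: A square-root law}\label{solution}
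As in \cite{oan}, let $S_i$ be the number of holders of chunk $i$,
including the seed, and let $\bar S_i=S-S_i$. Let $S_0$ be the number of
empty peers, and $\bar T_i$ the number of peers who lack only chunk $i$.
The drift of a function $f$ of the state is written $\Delta f$.

\begin{defn}
For $m\ge d\ge3$, the \emph{common chunk protocol} $\CC(d,m)$ is the
following rule.
\begin{itemize}
\item An empty peer samples $d$ peers. It downloads a uniformly chosen
chunk among those that occur exactly once in the sample, if there is one.
\item A peer with between $1$ and $k-2$ chunks samples one peer, and
downloads a uniformly chosen useful chunk, if there is one.
\item A peer with $k-1$ chunks samples $m$ peers. It downloads its last
chunk if that chunk occurs in the sample and every other chunk occurs at
least twice.
\end{itemize}
\end{defn}
The protocol of \cite{oan} is $\CC(3,3)$, and its $m$-sampling variant is
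$\CC(3,m)$. Note that $\CC(d,d)$ is a $d$-sample protocol.

The following rough picture explains (\ref{tN}). A club member leaves on
receiving chunk 1, so only the seed and the newcomers can upload it. At
time $t$ there are about $\lambda t$ newcomers, a fraction $t/n$ of the
population. The number of holders therefore grows at rate at most $dt/n$
per holder, and is at best of order $\exp(dt^2/2n)$. The club collapses
when this number becomes comparable to $\lambda t$.

Put $w_N=\sqrt{n/(d\ell)}$. For fixed $y$, (\ref{tN}) gives
\begin{gather}
t_N(y)\sim\sqrt{n\ell/d},\qquad t_N(y)-t_N(0)=(y+o(1))w_N,\label{scale}\\
\exp\bigl(d\,t_N(y)^2/2n\bigr)\sim e^y\lambda t_N(y).\label{balance}
\end{gather}
We abbreviate $t_N(y)$ to $t_N$.

We use two tools. By a \emph{$(b,\mu)$-process} we mean a linear birth and
death process $B$ with $B(0)=1$, in which each individual gives birth at
the deterministic rate $b(t)$ and dies at rate $\mu$. The first tool is a
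standard comparison.

\begin{lem}\label{couple}
Let $H$ be an adapted integer process with jumps $\pm1$, and let $\sigma$
be a stopping time. On an enlarged probability space the following hold.
\begin{itemize}
\item[(i)] If $H(0)=1$ and, before $\sigma$, the upward intensity of $H$ is
at most $b(t)H$, then $H\le B$ on $[0,\sigma]$ for a $(b,0)$-process $B$.
\item[(ii)] If $H(0)\ge1$ and, before $\sigma$, the upward intensity of $H$
is at least $b(t)H$ and its downward intensity is at most $\mu H$, then
$H\ge B$ on $[0,\sigma]$ for a $(b,\mu)$-process $B$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Let $B$ jump independently of $H$, except when $B=H$ before $\sigma$. At
such times, in case (i), let $B$ copy the upward jumps of $H$ and make
further ones at the remaining rate. In case (ii), obtain the upward jumps
of $B$ by thinning those of $H$, and let $B$ copy the downward jumps of $H$
and make further ones at the remaining rate. Then $B$ has the required
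intensities and the order is preserved.
\end{IEEEproof}

\begin{lem}\label{yule}
Let $B$ be a $(b,\mu)$-process, where $b$ and $\mu$ depend on $N$ and
satisfy
\begin{equation}\label{cond}
\int_0^{t_N}\Bigl|b(t)-\frac{dt}{n}\Bigr|\,\mathrm{d}t\to0,\qquad
\mu t_N\to0 .
\end{equation}
Then $\frac dN\int_0^{t_N}B(t)\,\mathrm{d}t$ converges in distribution to
$e^y\mathcal{E}$, where $\mathcal{E}$ is exponential with mean 1.
\end{lem}
\begin{IEEEproof}
Let $\Gamma(t)=\int_0^tb$. By (\ref{cond}) and (\ref{balance}),
\[
\frac dN\int_0^{t_N}e^{\Gamma(t)}\,\mathrm{d}t
\sim\frac dN\cdot\frac{n}{d\,t_N}\,e^{d\,t_N^2/2n}\to e^y .
\]
If $\mu=0$ then $B(t)=Y(\Gamma(t))$ for a rate 1 Yule process $Y$. The
variable $Y(s)$ is geometric with mean $e^s$, and the martingale
$e^{-s}Y(s)$ converges in $L^2$ to a mean 1 exponential variable
$\mathcal{E}$ \cite[Ch.~III]{an}. Comparing variances gives
$\Ex(e^{-s}Y(s)-\mathcal{E})^2=e^{-s}$. Hence
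\[
\Ex\Bigl|\int_0^{t_N}\!B-\mathcal{E}\!\int_0^{t_N}\!e^{\Gamma}\Bigr|
\le\int_0^{t_N}\!e^{\Gamma/2}=O(\sqrt{t_NN})=o(N).
\]
If $\mu>0$, obtain $B$ from $Y(\Gamma(t))$ by deleting individuals at rate
$\mu$, together with their later descendants. Since
$\Ex B(t)=e^{\Gamma(t)-\mu t}$, this lowers the integral by at most
$\mu t_N\int_0^{t_N}e^\Gamma=o(N)$ in expectation.
\end{IEEEproof}

\section{Proof of the lower bound}\label{lower}
Fix any $d$-sample protocol and start from the one-club of size $N$. Call
the $N$ initial peers \emph{members} and the later arrivals
\emph{newcomers}. A peer is \emph{exposed} once one of its samples has
contained a holder of chunk 1, whether or not it downloaded that chunk. An
unexposed peer lacks chunk 1, and so is still present. Let
\begin{align*}
C&=\text{\# unexposed members},\qquad D=N-C,\\
U&=\text{\# unexposed newcomers},\\
H&=1+\text{\# newcomers exposed so far}.
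\end{align*}
A member who obtains chunk 1 leaves at once, so $S_1\le H$. Also
$S\ge C+1$. All unexposed peers become exposed at the same rate
\begin{equation}\label{hazard}
a=1-\Bigl(1-\frac{S_1}{S}\Bigr)^d\le\frac{dH}{C+1}.
\end{equation}
The protocol influences $a$, but not the drift of the ratio $Z=U/(C+1)$.

\begin{lem}\label{ratio}
Up to the first time that $C=0$, the process
\[ M(t)=Z(t)-\int_0^t\frac{\lambda}{C(s)+1}\,\mathrm{d}s \]
is a martingale. Its predictable quadratic variation grows at rate at most
$\bigl(\lambda+aU(1+U/C)\bigr)/(C+1)^2$.
\end{lem}
\begin{IEEEproof}
The process $Z$ jumps by $1/(C+1)$ at rate $\lambda$, by $-1/(C+1)$ at rate
$aU$, and by $U/(C(C+1))$ at rate $aC$. The last two contributions to the
drift cancel. Summing the rates times the squared jumps gives the second
claim.
\end{IEEEproof}

\begin{thm}\label{thmlower}
Let $d\ge1$, $\theta\in(0,1]$ and $y\in\mathbb{R}$, and assume
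(\ref{regime}). For every $k\ge2$ and every $d$-sample protocol started
from the one-club of size $N$,
\[ \Prob\bigl(\tau_\theta\le t_N(y)\bigr)\le\exp(-\theta e^{-y})+o(1), \]
uniformly in $k$ and in the protocol.
\end{thm}
\begin{IEEEproof}
We may assume $\theta<1$, since the case $\theta=1$ follows by letting
$\theta\uparrow1$. Put $t'=t_N-n^{1/2}\ell^{-1/4}$. Let $\sigma$ be the
first time $t$ at which $t=t_N$, or $D\ge\theta N$, or one of the following
\emph{failures} occurs:
\begin{itemize}
\item[(F1)] $A(t)\ge N$;
\item[(F2)] $|M(t)|>n^{-0.6}$;
\item[(F3)] $t\le t'$ and $D(t)>N/\ell^2$.
\end{itemize}

Before $\sigma$ we have $C\ge(1-\theta)N$, and also
$C\ge(1-\ell^{-2})N$ if $t\le t'$. Therefore $dZ(t)\le b(t)$, where
\[
b(t)=d\left(\frac{t}{(1-\ell^{-2})n}+\frac{(t-t')_+}{(1-\theta)n}
+n^{-0.6}\right).
\]
This function satisfies (\ref{cond}), since the integral there is
$O(\ell^{-1}+\ell^{-1/2}+n^{-0.1}\ell^{1/2})$. By (\ref{hazard}), $H$
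increases with intensity $aU\le dZH\le b(t)H$. Lemma \ref{couple}(i) gives
a $(b,0)$-process $B$ with $H\le B$ on $[0,\sigma]$. On that interval $D$
has intensity
\begin{equation}\label{Dint}
aC\le dH\le dB .
\end{equation}

We check that each failure occurs at $\sigma$ with probability $o(1)$.
\begin{itemize}
\item For (F1), use $\Ex A(t_N)=\lambda t_N=o(N)$.
\item For (F2), note that $\Ex\int_0^\sigma aU$ is the expected number of
newcomers exposed by time $\sigma$, which is at most $\lambda t_N$. Since
$U/C=O(1)$ before $\sigma$, lemma \ref{ratio} gives
\[ \Ex M(\sigma)^2=O(\lambda t_N/N^2)=O(n^{-1.5}\ell^{1/2}). \]
Chebyshev's inequality bounds the probability by $O(n^{-0.3}\ell^{1/2})$.
\item For (F3), let $\Gamma(t)=\int_0^tb$. Since
$t_N^2-t'^2\ge t_N(t_N-t')$, for large $N$ we have
$\Gamma(t')\le d\,t_N^2/2n-\ell^{1/4}/3$. By (\ref{Dint}) and
(\ref{balance}),
\[
\Ex D(\sigma\wedge t')\le d\,t_Ne^{\Gamma(t')}
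=O\bigl(N\ell e^{-\ell^{1/4}/3}\bigr).
\]
This is $o(N/\ell^2)$, and Markov's inequality applies.
\end{itemize}

Finally, $D(\sigma)-\int_0^\sigma aC$ has second moment
$\Ex D(\sigma)\le N$, so with high probability it is at most $N^{2/3}$.
If $\tau_\theta\le t_N$ then $D(t_N)\ge\theta N$, because $S\ge C+1$.
Unless a failure occurs, this gives $D(\sigma)\ge\theta N$. Using
(\ref{Dint}) and lemma \ref{yule},
\begin{align*}
\Prob(\tau_\theta\le t_N)
&\le\Prob\Bigl(d\int_0^{t_N}B\ge\theta N-N^{2/3}\Bigr)+o(1)\\
&=\Prob(e^y\mathcal{E}\ge\theta)+o(1).
\end{align*}
The last probability equals $\exp(-\theta e^{-y})$.
\end{IEEEproof}

\section{Proof of optimality}\label{upper}
In this section the protocol is $\CC(d,m)$. Let
$K=\lceil Nn^{-0.45}\rceil$, so that $K/F\le2n^{-0.4}$ for large $N$. Call
a state a \emph{club state} if $S-\bar T_i\le2K$ for some $i$.

The proof has two parts. We first show that, in time $o(w_N)$, the network
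either recovers or enters a club state. We then show that a club state
dissolves as fast as theorem \ref{thmlower} permits.

Let $r$ be the total download rate, and let $R_i=\bar S_i-\bar T_i$ be the
number of peers who lack chunk $i$ and some other chunk. The first lemma
is a version of \cite[Lemma IV.2]{oan} for general sample sizes.

\begin{lem}\label{rate}
If $S\ge2$ then $r\ge(4k)^{-d}\min_iS_i$.
\end{lem}
\begin{IEEEproof}
Let $i$ minimize $S_i$, and put $p=S_i/S$. Every peer but the seed lacks a
chunk, so $\bar S_i\ge(S-1)/k\ge S/2k$. Thus $1-p\ge1/2k$, and one of $R_i$
and $\bar T_i$ is at least $S/4k$.

Each peer counted by $R_i$ downloads some chunk at rate at least
$p(1-p)^{d-1}\ge p(2k)^{1-d}$. A peer counted by $\bar T_i$ leaves if its
first two draws are also counted by $\bar T_i$ and its third holds chunk
$i$. This happens at rate $(\bar T_i/S)^2p$. In either case
$r\ge(4k)^{-d}Sp$.
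\end{IEEEproof}

\begin{lem}\label{reach}
Suppose that $\ln k=o(\ln N)$. Let $\rho$ be the first time at which the
network is in a club state, or $S\le F$, or $S\ge2N$. Then
$\Ex_\bx\rho\le n^{0.45+o(1)}$, uniformly over $\bx\in\mathcal{X}_N$.
\end{lem}
\begin{IEEEproof}
Consider
\[
V=\frac1K\underbrace{\sum_i\bar S_i}_{W}
+\frac NK\underbrace{\sum_i\Bigl(\ln\frac{K}{S_i}\Bigr)_+}_{\Phi}
\]
in a state where none of the three stopping conditions holds. As in
\cite{oan}, $\Delta W=k\lambda-r$.

The $i$th term of $\Phi$ increases only when a holder of chunk $i$ leaves
while $2\le S_i\le K$, and then by at most $2/S_i$. A holder can leave only
if chunk $i$ occurs twice in its sample. Such departures therefore have
total rate at most $S_i\binom m2(K/F)^2$. Summing over $i$, upward jumps
contribute at most $4km^2n^{-0.8}$ to $\Delta\Phi$. We now distinguish two
cases.
\begin{itemize}
\item If $S_i\ge K$ for all $i$, then $r/K\ge(4k)^{-d}$ by lemma
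\ref{rate}.
\item If $S_i<K$ for some $i$, then $R_i=S-\bar T_i-S_i>K$, because this
is not a club state. Here $p=S_i/S=o(1)$. Each of these $R_i$ peers
downloads chunk $i$ at rate at least $p(1-p)^{d-1}/k\ge p/2k$, and stays in
the network. Each such download lowers $\Phi$ by
$\ln(1+1/S_i)\ge1/(2S_i)$. The contribution to $(N/K)\Delta\Phi$ is at most
$-NR_i/(4kSK)\le-1/8k$.
\end{itemize}
Since $k=n^{o(1)}$, in both cases
\[
\Delta V\le-(4k)^{-d}+kn^{-0.55}+4km^2n^{-0.35}\le-\tfrac12(4k)^{-d}
\]
for large $N$. We have $V\ge0$, and initially $V\le kn^{0.45}(1+\ln K)$.
Dynkin's formula gives $\Ex_\bx\rho\le2(4k)^dV(\bx)\le n^{0.45+o(1)}$.
\end{IEEEproof}

The next lemma needs no restriction on $k$.

\begin{lem}\label{club}
Let $\theta\in(0,1]$ and $y\in\mathbb{R}$. Uniformly over $k\ge2$ and over
club states $\bx$ with $S\le N+2K$,
\[ \Prob_\bx\bigl(\tau_\theta\le t_N(y)\bigr)\ge\exp(-\theta e^{-y})-o(1). \]
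\end{lem}
\begin{IEEEproof}
Say $S-\bar T_1\le2K$ initially. Call the peers currently counted by
$\bar T_1$ the \emph{club}, and all others, including the seed,
\emph{outsiders}. In this proof let
\[ H=S_1,\qquad p=H/S,\qquad Z=S_0/S, \]
and let $M(t)=Z(t)-Z(0)-\int_0^t\Delta Z$. Let $\sigma$ be the first time
$t$ at which $t=t_N$, or $t=\tau_\theta$, or one of the failures
$A(t)\ge K$ and $|M(t)|>n^{-0.6}$ occurs. The first failure has probability
at most $\lambda t_N/K=o(1)$.

The number of outsiders increases only through arrivals. So before $\sigma$
we have $F<S\le N+3K$, and the fraction of outsiders is at most
\[ q=3K/F=O(n^{-0.4}). \]
In particular $p\le q$ and $Z\le q$. The protocol enters the proof only
through three bounds, valid before $\sigma$.
\begin{itemize}
\item[(a)] An empty peer downloads chunk 1 at rate at least
$dp(1-q)^{d-1}$. Its total download rate is at most $dp+d^2q^2$.
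\item[(b)] A peer in the club leaves at a rate between $dp(1-q)^{d-1}$ and
$mp$.
\item[(c)] A holder of chunk 1 leaves at rate at most $m^2q^2$.
\end{itemize}
For the lower bounds, suppose that the first $d$ draws consist of one
holder of chunk 1 and $d-1\ge2$ peers from the club. Among these draws
chunk 1 occurs once and every other chunk at least twice, so the download
takes place. For the upper bounds, downloading chunk 1 requires drawing a
holder. An empty peer can take another chunk only if $d-1\ge2$ of its draws
lack that chunk, and these are outsiders. A holder of chunk 1 can leave
only if two of its draws hold chunk 1, and these too are outsiders.

Every departing peer is in the club or holds chunk 1. By (b) and (c), the
total departure rate $\nu$ satisfies
\begin{equation}\label{nu}
dH(1-dq)\le\nu=O(H).
\end{equation}

We now estimate $Z$. An arrival raises it by $(1-Z)/(S+1)$, a download by
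an empty peer lowers it by $1/S$, and a departure raises it by $Z/(S-1)$.
By (a) and (\ref{nu}),
\begin{align*}
\Delta Z&\ge\frac{\lambda(1-q)}{N+3K+1}-Z(dp+d^2q^2)+Zdp(1-dq)\\
&\ge\frac{\lambda(1-q)}{N+3K+1}-2d^2q^3=\frac1n-O(n^{-1.2}).
\end{align*}
The terms of first order in $p$ cancel, as they did in lemma \ref{ratio}.
The predictable quadratic variation of $M$ grows at rate
\[
O\Bigl(\frac{\lambda}{F^2}+\frac{q^2}{F}\Bigr)=O(n^{-0.75}/N)=O(n^{-1.75}).
\]
Hence $\Ex M(\sigma)^2=O(n^{-1.25}\ell^{1/2})$, and the second failure
occurs at $\sigma$ with probability $O(n^{-0.05}\ell^{1/2})=o(1)$.
Moreover, for large $N$,
\[ Z(t)\ge t/n-2n^{-0.6}\qquad\text{before }\sigma . \]

By (a), the upward intensity of $H$ is at least $dZH(1-q)^{d-1}$. This is
at least $b(t)H$, where
\[ b(t)=d(1-dq)\bigl(t/n-2n^{-0.6}\bigr)_+ . \]
By (c), its downward intensity is at most $\mu H$, where $\mu=m^2q^2$.
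Condition (\ref{cond}) holds, because the integral there is
$O(q\ell+n^{-0.1}\ell^{1/2})$ and $\mu t_N=O(n^{-0.3}\ell^{1/2})$. Lemma
\ref{couple}(ii) gives a $(b,\mu)$-process $B$ with $B\le H$ on
$[0,\sigma]$.

Let $G$ count departures. Then $G(\sigma)-\int_0^\sigma\nu$ has second
moment $\Ex G(\sigma)\le N+3K$, so with high probability it is at least
$-N^{2/3}$. If $\tau_\theta>t_N$ and no failure occurs, then $\sigma=t_N$
and $G(\sigma)\le\theta N+3K$. By (\ref{nu}) and lemma \ref{yule},
\begin{align*}
\Prob_\bx(\tau_\theta>t_N)
&\le\Prob\Bigl(d\int_0^{t_N}B\le\theta N+o(N)\Bigr)+o(1)\\
&=\Prob(e^y\mathcal{E}\le\theta)+o(1),
\end{align*}
as required.
\end{IEEEproof}

The two parts combine to give the upper bound.

\begin{thm}\label{thmupper}
Let $m\ge d\ge3$, $\theta\in(0,1]$ and $y\in\mathbb{R}$. Assume
(\ref{regime}) and $\ln k=o(\ln N)$. Under $\CC(d,m)$,
\[
\min_{\bx\in\mathcal{X}_N}\Prob_\bx\bigl(\tau_\theta\le t_N(y)\bigr)
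\ge\exp(-\theta e^{-y})-o(1).
\]
\end{thm}
\begin{IEEEproof}
By lemma \ref{reach} and Markov's inequality, with high probability
$\rho\le n^{0.48}$ and $A(n^{0.48})\le K$. Then $S(\rho)\le N+2K<2N$. So
either $S(\rho)\le F$, in which case $\tau_\theta\le\rho$, or lemma
\ref{club} applies at time $\rho$. Fix $\eta>0$. Since $n^{0.48}=o(w_N)$,
(\ref{scale}) gives $n^{0.48}+t_N(y-\eta)\le t_N(y)$ for large $N$. By the
strong Markov property, the probability in question is at least
$\exp(-\theta e^{-y+\eta})-o(1)$. Let $\eta\downarrow0$.
\end{IEEEproof}

Together with theorem \ref{thmlower}, this solves the problem posed in
section \ref{model}.

\begin{cor}\label{minimax}
Let $d\ge3$, $\theta\in(0,1]$ and $y\in\mathbb{R}$. Assume (\ref{regime})
and $\ln k=o(\ln N)$. Then
\[
\sup_{\text{protocols}}\ \min_{\bx\in\mathcal{X}_N}
\Prob_\bx\bigl(\tau_\theta\le t_N(y)\bigr)\to\exp(-\theta e^{-y}),
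\]
where the supremum is over all $d$-sample protocols. The limit is attained
by $\CC(d,d)$, for which the one-club is asymptotically a worst initial
state.
\end{cor}

\section{Performance}\label{performance}
The two bounds also give the shape of the recovery. Start $\CC(d,d)$ from
the one-club, with any $k\ge2$. By theorem \ref{thmlower} and lemma
\ref{club}, $\Prob(\tau_\theta\le t_N(y))\to\exp(-\theta e^{-y})$. Only
$o(N)$ peers arrive by time $t_N(y)$, so
\begin{equation}\label{profile}
S(t_N(y))/N\ \to\ (1-e^y\mathcal{E})_+\quad\text{in distribution.}
\end{equation}
The population stays close to $N$ for a time of about $\sqrt{n\ell/d}$, and
then collapses within a window of order $w_N$, which is shorter by a factor
$\ell$. Neither time depends on the number of chunks.

\subsection{Convergence to equilibrium}
For a fixed arrival rate and file we can follow the network all the way to
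equilibrium. Let $X(t)$ be its state, and let $\tau_\emptyset$ be the first
time at which only the seed is present.

\begin{thm}\label{cutoff}
Fix $\lambda>0$, $k\ge2$ and $d\ge3$. Under $\CC(d,d)$ the process has a
unique stationary distribution $\pi$, and for every $y\in\mathbb{R}$,
\[
\max_{\bx\in\mathcal{X}_N}
\bigl\|\Prob_\bx(X(t_N(y))\in\cdot)-\pi\bigr\|_{\mathrm{TV}}
\to1-\exp(-e^{-y}).
\]
Moreover,
\[
\max_{\bx\in\mathcal{X}_N}\Ex_\bx\tau_\emptyset
\sim\sqrt{\frac{N\ln N}{d\lambda}},
\]
and no $d$-sample protocol has an asymptotically smaller maximum.
\end{thm}
\begin{IEEEproof}
Let $g(s)=\sqrt{s\ln s}$. We first show that, for some constant $c$ and
every state $\bx$,
\begin{equation}\label{crude}
\Ex_\bx\tau_\emptyset\le c\,\bigl(1+g(S)\bigr).
\end{equation}
From a state with $S=N$, run one round of length
$\tau_1\wedge t_N(1)=O(g(N))$. Since $\exp(-1/e)>2/3$, theorem
\ref{thmupper} shows that for large $N$ the round ends with $S\le F=o(N)$
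with probability at least $2/3$. In any case it ends with
$S\le N+A(t_N(1))$. We have $g'(s)\to0$ and $\Ex A(t_N(1))=O(g(N))$. So
there is $N_0$ such that, for $N\ge N_0$, the mean of $g(S)$ after the
round is at most $g(N)/2$. Repeating rounds and summing a geometric series,
the mean time to reach $\{S<N_0\}$ is $O(g(N))$.

Any peer can make progress by drawing only the seed or, if it is empty, by
drawing the seed once and itself $d-1$ times. So from each of the finitely
many states with $S<N_0$, the network empties within one time unit with
positive probability. If it does not, it returns to $\{S<N_0\}$ in bounded
mean time. This proves (\ref{crude}). It follows that the empty state is
positive recurrent and reachable from every state, so $\pi$ exists and is
unique.

By (\ref{crude}), $\tau_\emptyset-\tau_1$ has mean $O(g(F))=o(w_N)$.
Theorem \ref{thmupper} and (\ref{scale}) then give
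\begin{equation}\label{empty}
\max_{\bx\in\mathcal{X}_N}\Prob_\bx\bigl(\tau_\emptyset>t_N(y)\bigr)
\le1-\exp(-e^{-y})+o(1).
\end{equation}
From the empty state the law of $X(t)$ converges to $\pi$, and
$t_N(y)-t_N(y-\eta)\to\infty$ for $\eta>0$. Applying (\ref{empty}) at
$y-\eta$ and letting $\eta\downarrow0$ gives the upper bound on the
distance. For the lower bound, start from the one-club and consider the
event $\{S>(1-\theta)N\}$. Its probability under $\pi$ tends to 0, while by
theorem \ref{thmlower} its probability at time $t_N(y)$ is at least
$1-\exp(-\theta e^{-y})-o(1)$. Let $\theta\uparrow1$.

Finally, apply (\ref{crude}) at time $t_N(y)$, when $S\le N+1+A(t_N(y))$.
With (\ref{empty}) this gives
\[
\Ex_\bx\tau_\emptyset\le t_N(y)+c\,\bigl(1-\exp(-e^{-y})+o(1)\bigr)g(N).
\]
Since $t_N(y)\sim g(N)/\sqrt{d\lambda}$, letting $y\to\infty$ gives the
upper bound on the mean. For any $d$-sample protocol, theorem
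\ref{thmlower} with $y\to-\infty$ gives the matching lower bound, because
$\tau_\emptyset\ge\tau_1$.
\end{IEEEproof}

\subsection{$m$-sampling}
In \cite{oan} it is proposed to improve performance by letting peers with
$k-1$ chunks take larger samples. To first order this has no effect on
recovery. What matters is the sample size of the newcomers.

\begin{thm}\label{msampling}
Fix $m\ge d\ge3$ and $\theta\in(0,1]$, and assume (\ref{regime}). Under
$\CC(d,m)$, started from the one-club of size $N$ with any $k\ge2$,
\[ \tau_\theta\big/\sqrt{n\ell/d}\to1\quad\text{in probability.} \]
\end{thm}
\begin{IEEEproof}
The upper bound follows from lemma \ref{club} by taking $y$ large. For the
lower bound, fix $0<\epsilon<\theta$ and put
$t^*=(1-\epsilon)\sqrt{n\ell/d}$. By Doob's inequality, with high
probability $A(t)\le\lambda t+Nn^{-0.6}$ for all $t\le t^*$. Stop the
process when this fails, or at $\tau_\epsilon\wedge t^*$ if that is
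earlier.

Only newcomers with at most $k-2$ chunks can increase $S_1$, and they draw
at most $d$ peers. So $S_1$ has upward intensity at most $b(t)S_1$, where
$b(t)=d(t/n+n^{-0.6})/(1-\epsilon)$. Note that
$\int_0^{t^*}b=(1-\epsilon)\ell/2+o(1)$. The initial members leave at total
rate at most $mS_1$. By lemma \ref{couple}(i), the expected number who
leave before we stop is at most
\[
mt^*e^{(1-\epsilon)\ell/2+o(1)}
=O\bigl(N\ell^{1/2}e^{-\epsilon\ell/2}\bigr)=o(N).
\]
At least $\epsilon N$ of them have left by time $\tau_\epsilon$. Hence
$\tau_\theta\ge\tau_\epsilon>t^*$ with high probability.
\end{IEEEproof}

\subsection{Rare chunk rule}
Under the rule of \cite{reittu}, every peer draws three peers and downloads
a useful chunk that occurs exactly once in the sample, if there is one.
This rule satisfies (a), (b) and (c) of lemma \ref{club} with $d=m=3$.
Indeed, empty peers behave as before, and a peer in the club leaves at rate
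$3p(1-p)^2$. A holder of chunk 1 can leave only if two of its draws lack
its last chunk, and these are outsiders.

Lemma \ref{club} therefore holds for the rare chunk rule. From the
one-club, this rule also attains the bound of theorem \ref{thmlower} and
obeys (\ref{profile}). We make no claim about its other initial states.

The simulations of \cite{oan} show the rare chunk rule and $\CC(3,m)$, for
$m=3,5,10$, recovering from a one-club in much the same way. Our results
prove an asymptotic form of that observation: all four take time
$(1+o(1))\sqrt{N\ln(\lambda N)/(3\lambda)}$.

\section{Conclusions}
With uniform random sampling and non-altruistic peers, recovery from a
one-club is limited by the supply of newcomers and by the time they need to
find the missing chunk. In the range (\ref{regime}) we have found this
limit exactly. For $d\ge3$ and $N^{o(1)}$ chunks, the common chunk protocol
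reaches it from every initial state. An asymptotically faster worst-case
recovery therefore requires a change to the model, such as larger samples
for the newcomers, directed contacts, or peers who stay after finishing.

Some cases remain open. For $d=1$ and $d=2$ we have proved only the lower
bound, and we have not treated arrival rates of order $N^{1-o(1)}$. Our
results also concern recovery alone. They do not imply that the protocol
has the best stationary sojourn time, a measure on which the simulations
of \cite{bw,rps} favor other protocols.

\end{document}
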